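\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
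\newcommand{\tP}{\bar\Phi}
\newcommand{\eps}{\epsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Where the ROAD Ends: The Exact Minimax Error of\\
$L_1$-Constrained Classification in High Dimensional Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Regularized Optimal Affine Discriminant (ROAD) of Fan, Feng and Tong
imitates the best linear rule whose normalized weights have $L_1$ norm at most
$c$. With $p$ features and $n$ observations, the available bounds on its excess
error over this oracle are of order $c^2\sqrt{(\log p)/n}$ or larger. We reduce
the order to $c\sqrt{(\log p)/n}$ without sparsity or eigenvalue conditions, and
then determine the minimax error with its exact constant. If the oracle has
error at most $1-\Phi(1/\sigma)$, the best error that can be guaranteed is
$1-\Phi(z)$, where $1-\sigma z=\kappa\sqrt{1+z^2}$ and
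$\kappa^2\sim2(c^2-\sigma^2)n^{-1}\log\{p\sigma/(c\sqrt n)\}$. The lower bound
holds for all classifiers, linear or not. ROAD attains it if $c$ stays away from
its smallest feasible value, and a vanishing relative enlargement of $c$ removes
this proviso. The formula gives the optimal error exponent for well separated
classes, and shows that random guessing can be beaten exactly up to $\kappa=1$.
For large $c$, the minimax expected regret is asymptotic to
$0.517\ldots\times c\,[n^{-1}\log\{p/(c\sqrt n)\}]^{1/2}$.
\end{abstract}

\section{Introduction}

Classification problems in genomics often come with thousands of correlated
features and few labelled cases. The plug-in Fisher discriminant breaks down in
this setting \citep{BL04}, and so does the independence rule if it keeps every
feature \citep{FF08}. \citet{FFT12} proposed to retain the sample covariance
matrix and to constrain the $L_1$ norm of the projection direction instead. This
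paper determines how well their rule performs in the worst case, and shows that
no other rule does better.

We first fix the model. The label $Y$ takes the values $\pm1$ with equal
probability, and $\bX|Y\sim\mathcal N_p(\bmu_a+Y\bmu_d,\bSigma)$ with $p\ge2$.
The matrix $\bSigma$ is unknown and may be singular. The unit of measurement is
chosen so that
\begin{equation}\label{eq:scale}
\max_j\Sigma_{jj}\le1 .
\end{equation}
Let $W(\delta)$ be the misclassification rate of a classifier $\delta$,
conditional on the training data if $\delta$ depends on them. Write $\phi$ for
the standard normal density and $\tP=1-\Phi$ for its upper tail. The rule
$\mathbb I\{\bw^T(\bX-\bmu_a)>0\}$, where the value $1$ stands for the class
$Y=1$, has error $\tP\{\bw^T\bmu_d/(\bw^T\bSigma\bw)^{1/2}\}$. For
$c\ge1/\|\bmu_d\|_\infty$, the \emph{oracle} $\delta_c$ is the rule with
direction
\begin{equation}\label{eq:oracle}
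\bw_c\in\argmin_{\|\bw\|_1\le c,\ \bw^T\bmu_d=1}\bw^T\bSigma\bw .
\end{equation}
Thus $W(\delta_c)=\tP(1/\sigma_c)$, where
$\sigma_c=(\bw_c^T\bSigma\bw_c)^{1/2}\le c$. The ROAD classifier $\hat\delta_c$
is obtained by substituting sample moments.

Let $a_n$ be the entrywise accuracy of the estimated moments, so that
$a_n=\sqrt{(\log p)/n}$ for sample moments. Theorem~1 of \citet{FFT12} states
that, if the eigenvalues of $\bSigma$ are bounded away from zero,
\begin{equation}\label{eq:FFT}
W(\hat\delta_c)-W(\delta_c)=O_p\{(c^2\vee s^*)a_n\}.
\end{equation}
Here $s^*$ is the largest of the support sizes of $\bw_c$, of its sample version
and of an intermediate solution. A similar bound is stated for the plug-in
estimate of $W(\hat\delta_c)$. \citet{BJ14} found an invalid step in the proof.
They established the rate $c^2(1+c^2)a_n$, with no eigenvalue condition, when
$\|\bmu_d\|_\infty$ and $c-1/\|\bmu_d\|_\infty$ are bounded away from zero. The
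bounds that \citet{CL11} and \citet{G20} obtain for related rules without exact
sparsity are also quadratic in the $L_1$ norm. All of these become void once the
norm reaches the order $(n/\log p)^{1/4}$.

We show that the correct order is $ca_n$, so that the useful range of $c$
extends to $(n/\log p)^{1/2}$. Our main results go beyond the order.
Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the smallest error that
any classifier can guarantee when the oracle has a given error, and show that
ROAD attains it. They cover oracle errors that tend to zero exponentially fast,
as well as radii so large that the excess error does not vanish.
Theorem~\ref{thm:regret} gives the exact constant of the minimax expected regret.

Three lines of earlier work are close to ours. The first assumes that
$\bSigma^{-1}\bmu_d$ is exactly sparse. Under further conditions on $\bSigma$,
\citet{KL15} obtain optimal feature selection and \citet{CZ19} obtain minimax
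rates for the excess over the Bayes error. Their rates are faster than ours, but
concern a much smaller class of models. The second finds sharp boundaries for
successful classification with rare and weak features, when the features are
independent \citep{DJ09,IPT09} or have a sparse precision matrix \citep{FJY13}.
The third concerns regression. There, the passage from the exponent $1/4$ to
$1/2$ is due to \citet{BMN12}, and the logarithm of $p/\sqrt n$ is familiar from
convex aggregation \citep{T03,L13,B19}. Theorem~\ref{thm:approx} should be read
as the counterpart of these regression bounds. We know of no earlier
determination of the exact minimax error relative to the oracle
\eqref{eq:oracle}.

Several of our tools are borrowed. The use of Gordon's inequality to get uniform
bounds with leading constant one follows \citet{ZKSS21}, who treat well
specified Gaussian regression. We localize the $L_1$ ball by Maurey's sampling
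argument \citep{P81}, as \citet{B19} does. Restoring feasibility by moving weight
to the strongest feature is an idea of \citet{BJ14}. A sparse prior placed just
below the detection threshold goes back to \citet{DJ94}, and the combination of
a second moment bound with concentration to \citet{F90}. What we add is a joint
bound on the mean and variance errors, a factor model that saturates it, and a
lower bound for nonlinear rules that stays accurate when errors are very small.

Section~\ref{sec:picture} explains the form of the answer at the population
level. Section~\ref{sec:road} defines the sample rules.
Section~\ref{sec:theory} contains the risk approximation and the minimax
theorems, and Section~\ref{sec:disc} discusses their limits. The proofs are in
the appendix.

\section{Visible Factor and Hidden Features}\label{sec:picture}

A centred linear score has the form $mY+sU$, with $U$ standard normal and
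independent of $Y$. Represent it by the point $(m,s)$ in the plane. Its error
$\tP(m/s)$ is constant along rays from the origin, and an oracle with
$\sigma_c=\sigma>0$ sits at $(1,\sigma)$. Suppose that estimation can move this
point by a distance $\kappa\in[0,1]$ in any direction. The worst outcome lies on
the ray $m=zs$ tangent to the disc of radius $\kappa$, that is,
\begin{equation}\label{eq:tangent}
1-\sigma z=\kappa\sqrt{1+z^2},\qquad 0\le z\le1/\sigma .
\end{equation}
The solution and the corresponding error are
\begin{equation}\label{eq:H}
z(\sigma,\kappa)=\frac{1-\kappa^2}{\sigma+\kappa\sqrt{1+\sigma^2-\kappa^2}},
\qquad H(\sigma,\kappa)=\tP\{z(\sigma,\kappa)\}.
\end{equation}
Differentiating \eqref{eq:tangent} gives
\begin{equation}\label{eq:dz}
-\frac{\partial z}{\partial\kappa}=\frac{(1+z^2)^{3/2}}{\sigma+z}
\ge\frac{1+z^2}{\sqrt{1+\sigma^2}} .
\end{equation}
So $H$ increases from the oracle error at $\kappa=0$ to $1/2$ at $\kappa=1$. For
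$\sigma=1/2$, the values $\kappa=0$, $0.25$, $0.5$ and $0.75$ give errors of
$2.3\%$, $11.2\%$, $22.7\%$ and $34.8\%$.

The following informal example shows which $\kappa$ to expect. With
$z=z(\sigma,\kappa)$, put
\begin{equation}\label{eq:XiV}
\Xi=zY+U,\qquad V=(Y-zU)/\sqrt{1+z^2}.
\end{equation}
Then $Y+\sigma U=t\,\Xi+\kappa V$ for some $t\in[\sigma,\sigma+\kappa]$. Let most
features equal $t\,\Xi/c$ plus independent noise, whose variance is about
$1-\sigma^2/c^2$ in view of \eqref{eq:scale}. Let $k$ features carry the
additional term $\kappa V/c$. The oracle averages these $k$ features and
recovers approximately $Y+\sigma U$. The statistician sees the common factor
$\Xi$, whose error is $H(\sigma,\kappa)$. But the $k$ features stay hidden as
long as
\[
\kappa/\sqrt{c^2-\sigma^2}<\sqrt{2\log(p/k)/n}.
\]
It turns out that $k$ of order $c\sqrt n/\sigma$ is enough for the oracle. Since
$V$ involves both $Y$ and $U$, the hidden features differ from the others in
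their correlations as well as their means. When $z$ is large, they differ mainly
in their correlations.

\section{Regularized Discriminant and Its Relaxation}\label{sec:road}

\subsection{ROAD}

The training sample has $n/2$ independent observations from each class, with
$n\ge4$. Let $\hat\bmu_a$ and $\hat\bmu_d$ be half the sum and half the
difference of the class means. Let $\hat\bSigma$ be the pooled covariance matrix
with divisor $n-2$. These three statistics are independent, and the first two
have covariance $\bSigma/n$. ROAD is
\begin{equation}\label{eq:road}
\hat\delta_c=\mathbb I\{\hat\bw_c^T(\bX-\hat\bmu_a)>0\},\qquad
\hat\bw_c\in\argmin_{\|\bw\|_1\le c,\ \bw^T\hat\bmu_d=1}\bw^T\hat\bSigma\bw ,
\end{equation}
where any minimizer chosen as a measurable function of
$(\hat\bmu_d,\hat\bSigma)$ is allowed. The plug-in estimate of its error is
$W_n(\hat\delta_c)=\tP\{(\hat\bw_c^T\hat\bSigma\hat\bw_c)^{-1/2}\}$. If
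\eqref{eq:road} has no feasible point, we take $\hat\bw_c=\mathbf 0$, so that
$W(\hat\delta_c)=1/2$, and we set $W_n(\hat\delta_c)=1/2$.

\subsection{Relaxed ROAD}

The sample problem can be unstable when the population problem is barely
feasible. We measure the distance from infeasibility by the \emph{slack}
\[
\gamma=\|\bmu_d\|_\infty-1/c\ge0 .
\]
To compete with $\delta_c$ for every value of $\gamma$, we solve \eqref{eq:road}
with the slightly larger radius
\[
c^+=c\,\{1+(c^2/n)^{1/4}\},
\]
and call $\hat\delta_{c^+}$ the relaxed ROAD. It is the same convex program and
needs no further tuning parameter. Its benchmark remains the oracle with radius
$c$.

\section{Asymptotic Property}\label{sec:theory}

We ask three questions:
\begin{enumerate}
\item At what rate do $W(\hat\delta_c)$, $W_n(\hat\delta_c)$ and $W(\delta_c)$
approach one another?
\item Given the error of the oracle, what error can be guaranteed from data?
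\item What is the smallest possible worst-case regret against the oracle?
\end{enumerate}

\subsection{Risk Approximation}

\begin{thm}\label{thm:approx}
Assume \eqref{eq:scale}. Let $1/\|\bmu_d\|_\infty\le c\le\bar c\le2c$ and
$x\ge1$, and put
\[
\zeta=c\sqrt{(\log p+x)/n},\qquad y=\sqrt{2x/n}.
\]
For an absolute constant $C$, the following hold with probability at least
$1-Ce^{-x}$:
\begin{enumerate}
\item $|W_n(\hat\delta_{\bar c})-W(\hat\delta_{\bar c})|\le C\zeta$;
\item $W(\hat\delta_{\bar c})-W(\delta_c)\le C(\zeta+y/\gamma)$, and the term
$y/\gamma$ can be omitted if $\bar c(1-cy)\ge c$;
\item $W(\delta_c)-W(\hat\delta_c)\le C\zeta(1+1/\gamma)$.
\end{enumerate}
\end{thm}

\begin{remark}
Under the conditions of \citet{BJ14}, both $\gamma$ and $c$ are bounded away from
zero. Theorem~\ref{thm:approx} then gives
$|W(\hat\delta_c)-W(\delta_c)|=O_p(ca_n)$, in place of \eqref{eq:FFT} and of
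their $c^2(1+c^2)a_n$. Those two bounds are stated for any moment estimators
with entrywise accuracy $a_n$, whereas ours uses the distribution of the sample
moments.
\end{remark}

The slack term in (ii) is needed when $\bar c=c$, and its order is right.

\begin{prop}\label{prop:slack}
Let $p=2$, $\bSigma=\mathbf I$, $c=1$ and $\bmu_d=(1+\gamma,1-3\gamma)^T$, where
$\gamma\to0$ and $\gamma\sqrt n\to\infty$. Then \eqref{eq:road} is feasible with
probability tending to one, and $\gamma\sqrt n\{W(\hat\delta_c)-W(\delta_c)\}$
has a non-degenerate centred normal limit.
\end{prop}

Along this sequence the right side of \eqref{eq:FFT} is $O_p(n^{-1/2})$. Hence,
when the parameters vary with $n$, \eqref{eq:FFT} itself requires some condition
on the slack.

\subsection{Exact Minimax Error}

Let $\Theta(c,\sigma)$ be the set of all $(\bmu_a,\bmu_d,\bSigma)$ that satisfy
\eqref{eq:scale}, $c\|\bmu_d\|_\infty\ge1$ and $\sigma_c\le\sigma$. These are
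the models in which the oracle exists and has error at most $\tP(1/\sigma)$.
Nothing is assumed about the Bayes rule. For $A>1$, let $\Theta_A(c,\sigma)$ be
the subset on which $c\|\bmu_d\|_\infty\ge1+1/A$. In what follows $n\to\infty$,
and $p$, $c$ and $\sigma$ may depend on $n$. Define
\begin{equation}\label{eq:kappa}
L=\log\frac{p\,\sigma}{c\sqrt n},\qquad
\kappa=\sqrt{\frac{2(c^2-\sigma^2)L}{n}} .
\end{equation}

\begin{cond}\label{cond}
For a fixed $A>1$, we have $c\ge1/A$ and
$c/\sqrt n\le\sigma\le\min\{A,(1-1/A)c\}$. Moreover, $L\to\infty$ and $L/n\to0$.
\end{cond}

The oracle error may thus be as small as $\tP(\sqrt n/c)$. Since
$\log(p/n)\le L\le\log p$, the requirements on $L$ hold whenever $p/n\to\infty$
and $\log p=o(n)$.

\begin{thm}\label{thm:upper}
Assume Condition~\ref{cond}, and let $\eps>0$ be fixed with
$\limsup(1+\eps)\kappa<1$. Then
\[
\sup_{\Theta_A(c,\sigma)}
\PP\bigl\{W(\hat\delta_c)>H(\sigma,(1+\eps)\kappa)\bigr\}\to0
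\]
and
\[
\sup_{\Theta(c,\sigma)}
\PP\bigl\{W(\hat\delta_{c^+})>H(\sigma,(1+\eps)\kappa)\bigr\}\to0 .
\]
\end{thm}

\begin{thm}\label{thm:lower}
Assume Condition~\ref{cond}. For every fixed $\eps\in(0,1)$,
\[
\inf_{\hat\delta}\ \sup_{\Theta_A(c,\sigma)}
\PP\bigl\{W(\hat\delta)>H(\sigma,(1-\eps)(\kappa\wedge1))\bigr\}\to1,
\]
where the infimum is over all classifiers built from the training sample. The
same is true if $\bSigma$ is further required to be a diagonal matrix plus a
matrix of rank one, with $\lambda_{\min}(\bSigma)\ge A^{-2}$.
\end{thm}

\begin{remark}
For $\limsup\kappa<1$, the two theorems say that the minimax error, in the sense
of a guarantee holding with high probability, is $H(\sigma,\{1+o(1)\}\kappa)$.
ROAD attains it without knowing $\sigma$. Three cases are of particular interest.
\begin{enumerate}
\item If $\sigma$ has a positive limit and $\kappa\to0$, then by \eqref{eq:dz}
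the minimax error is
\begin{equation}\label{eq:firstorder}
\tP(1/\sigma)+\{1+o(1)\}\,\frac{\sqrt{1+\sigma^2}}{\sigma^2}\,
\phi(1/\sigma)\,\kappa .
\end{equation}
\item If $\sigma\to0$ and $\kappa\to0$, it is
$\exp[-\{1+o(1)\}/\{2(\sigma+\kappa)^2\}]$. The error exponent of the oracle can
therefore be guaranteed if and only if $\kappa=o(\sigma)$.
\item If $\sigma$ is fixed and $\kappa\to\kappa_0$, it tends to
$H(\sigma,\kappa_0\wedge1)$. For $\kappa_0<1$, ROAD is uniformly better than
random guessing. For $\kappa_0\ge1$, no classifier is, however small the oracle
error.
\end{enumerate}
\end{remark}

\begin{remark}
The least favourable models satisfy the eigenvalue condition of \citet{FFT12}
and the conditions of \citet{BJ14}, so these conditions do not make the problem
easier. In case (i), \eqref{eq:comp} below gives
$W_n(\hat\delta_c)\le\tP(1/\sigma)+o_p(\kappa)$ uniformly on
$\Theta_A(c,\sigma)$. In the least favourable models the plug-in estimate thus
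misses the whole second term of \eqref{eq:firstorder}. The order in
Theorem~\ref{thm:approx}(i) is therefore sharp when $L$ is of order $\log p$.
\end{remark}

\subsection{Exact Minimax Regret}

We now drop the restriction on $\sigma_c$ and compare each rule with the oracle
of the model that generated the data.

\begin{thm}\label{thm:regret}
Let $L_0=\log\{p/(c\sqrt n)\}$. Suppose that $c\to\infty$,
$c^2(\log p)/n\to0$ and $\liminf L_0/\log p>0$. Let $\Theta$ be either
$\Theta(c,\infty)$ or $\Theta_A(c,\infty)$ for a fixed $A>1$. Then
\[
\inf_{\hat\delta}\ \sup_{\Theta}\ \E\{W(\hat\delta)-W(\delta_c)\}
=\{K+o(1)\}\,c\sqrt{L_0/n},
\]
where
\[
K=(t_*^3e^{-t_*}/\pi)^{1/2}=0.517\ldots,\qquad t_*=(1+\sqrt5)/2 .
\]
This value is attained by $\hat\delta_{c^+}$ on the first class and by
$\hat\delta_c$ on the second.
\end{thm}

The lower bound comes from models with $\sigma^{-2}=t_*$, which corresponds to
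an oracle error of about $10\%$.

\section{Discussion}\label{sec:disc}

For two Gaussian classes with an arbitrary common covariance matrix, the price of
learning the $L_1$-constrained oracle is a displacement of the pair (mean,
standard deviation) by the distance $\kappa$. ROAD pays this price and no more.
In particular, neither a regularized covariance estimate nor a nonlinear rule
can improve its worst-case performance at first order.

This is a worst-case statement, and it leaves room for gains under additional
structure. The covariance matrices in our lower bound typically have a diverging
eigenvalue, and we have not determined the constant when the spectrum is bounded
above or when $\bSigma$ is known. The exact results also use normality and equal
class sizes. They do not cover $p=O(c\sqrt n/\sigma)$, or $\log p$ of order $n$.

\appendix
\section{Proofs}

For $\bw\in\R^p$, write
\[
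m(\bw)=\bw^T\bmu_d,\qquad s(\bw)=(\bw^T\bSigma\bw)^{1/2},\qquad
\iota(\bw)=\bw^T(\hat\bmu_a-\bmu_a),
\]
and let $\hat m$ and $\hat s$ be the sample versions of $m$ and $s$. Both $s$
and $\hat s$ are seminorms, and $s(\bw)\le\|\bw\|_1$ by \eqref{eq:scale}. The
Euclidean norm is denoted by $\|\cdot\|$. With $d=n-2$ and
$\bv=\bSigma^{1/2}\bw$, we may write
\begin{equation}\label{eq:rep}
\hat m(\bw)-m(\bw)=\bg_1^T\bv/\sqrt n,\qquad \hat s(\bw)=\|\bG\bv\|/\sqrt d,
\end{equation}
where $\bg_1\in\R^p$ and $\bG\in\R^{d\times p}$ are independent and have
independent standard normal entries. Let $F(m,s)=\tP(m/s)$, with $F(m,0)=0$ for
$m>0$. If $s(\bw)>0$ or $m(\bw)>|\iota(\bw)|$, the rule
$\mathbb I\{\bw^T(\bX-\hat\bmu_a)>0\}$ has error
\begin{equation}\label{eq:err}
\tfrac12F\{m(\bw)-\iota(\bw),s(\bw)\}+\tfrac12F\{m(\bw)+\iota(\bw),s(\bw)\}.
\end{equation}

We use three published results. In the first two, $\mathcal T\subset\R^p$ is
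compact, and $\bg\in\R^d$ and $\bg_2\in\R^p$ are independent standard normal
vectors.

\smallskip\noindent
(F1) \emph{Matrix deviation} \citep{LMPV17}. For an absolute constant $C$ and
any $x>0$, with probability at least $1-2e^{-x}$,
\[
\sup_{\bv\in\mathcal T}\bigl|\|\bG\bv\|-\sqrt d\|\bv\|\bigr|
\le C\Bigl(\E\sup_{\bv\in\mathcal T}|\bg_2^T\bv|
+\sqrt x\sup_{\bv\in\mathcal T}\|\bv\|\Bigr).
\]

\noindent
(F2) \emph{Gordon's inequality} \citep{G88,TOH15}. For continuous
$\psi:\mathcal T\to\R$,
\[
\PP\Bigl[\min_{\bv\in\mathcal T}\{\|\bG\bv\|+\psi(\bv)\}<0\Bigr]
\le2\,\PP\Bigl[\min_{\bv\in\mathcal T}
\{\|\bg\|\|\bv\|+\bg_2^T\bv+\psi(\bv)\}<0\Bigr].
\]
This is the Gaussian min-max theorem with the inner maximum taken over the unit
sphere, applied at levels increasing to zero.

\smallskip\noindent
(F3) \emph{Isoperimetry} \citep{B75}. If a set has standard Gaussian measure at
least $\pi_0$, its closed $r$-neighbourhood has measure at least
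$\Phi\{\Phi^{-1}(\pi_0)+r\}$.

\smallskip
We also use Gaussian concentration: a $1$-Lipschitz function of a standard
normal vector exceeds its mean by more than $\sqrt{2x}$ with probability at most
$e^{-x}$.

\subsection{Proof of Theorem \ref{thm:approx}}

Let $\be$ be a signed coordinate vector with $m(\be)=\|\bmu_d\|_\infty$, so that
$m(c\be)=1+c\gamma$. We first find a point near $\bw_c$ that is feasible for the
sample problem.

\begin{lem}\label{lem:feas}
In the setting of Theorem~\ref{thm:approx}, suppose that {\rm(a)}
$y\le\gamma/2$ or {\rm(b)} $\bar c(1-cy)\ge c$. With probability at least
$1-2e^{-x}$, there are $\alpha,\beta\ge0$ such that
$\tilde\bw=\alpha\bw_c+\beta\be$ satisfies $\hat m(\tilde\bw)=1$ and
$\|\tilde\bw\|_1\le\bar c$. In case {\rm(a)} one can take $\alpha\le1$ and
$\beta\le2\sigma_cy/\gamma$. In case {\rm(b)} one can take
$\alpha\le1+2\sigma_cy$ and $\beta=0$.
\end{lem}

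\begin{proof}
With the stated probability, $\hat m(\bw_c)\ge1-\sigma_cy$ and
$\hat m(\be)\ge m(\be)-y$. In case (a), let
$\theta=2\sigma_cy/(c\gamma)\le1$ and $\bw'=(1-\theta)\bw_c+\theta c\be$. Then
$\|\bw'\|_1\le c$ and $\hat m(\bw')\ge1-\sigma_cy+\theta c\gamma/2=1$. Take
$\tilde\bw=\bw'/\hat m(\bw')$. In case (b), $\sigma_cy\le cy\le1/2$. Take
$\alpha=1/\hat m(\bw_c)$, which is at most
$1/(1-\sigma_cy)\le\min(\bar c/c,\,1+2\sigma_cy)$.
\end{proof}

Apply (F1) to $\mathcal T=\{\bSigma^{1/2}\bw:\|\bw\|_1\le2c\}$. Here
$\|\bv\|\le2c$ and $\E\sup|\bg_2^T\bv|\le2c\sqrt{2\log(2p)}$. Together with a
union bound over the coordinates of $\hat\bmu_a$ and $\hat\bmu_d$, this gives an
absolute constant $C_1$ such that, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:unif}
\max\{|\hat s(\bw)-s(\bw)|,\ |\hat m(\bw)-m(\bw)|,\ |\iota(\bw)|\}\le C_1\zeta
\quad\text{for all }\|\bw\|_1\le2c .
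\end{equation}
We may assume $C_1\zeta\le1/4$, since the theorem is trivial otherwise. With
$z=m/s$,
\[
\partial_mF=-z\phi(z)/m,\qquad \partial_sF=z^2\phi(z)/m,\qquad
s\,\partial_sF=z\phi(z).
\]
So $F$ is Lipschitz on $[1/2,\infty)\times[0,\infty)$, and
$F\{1,(1+\vartheta)s\}-F(1,s)\le\vartheta$ for $\vartheta\ge0$.

\textbf{Part (i).} If the sample problem is infeasible, both quantities equal
$1/2$. Otherwise $\hat\bw=\hat\bw_{\bar c}$ satisfies
$|m(\hat\bw)\pm\iota(\hat\bw)-1|\le2C_1\zeta$. Compare \eqref{eq:err} with
$W_n(\hat\delta_{\bar c})=F\{1,\hat s(\hat\bw)\}$, using \eqref{eq:unif} and the
Lipschitz property.

\textbf{Part (ii).} The first claim is trivial if $y>\gamma/2$. So we may use
Lemma~\ref{lem:feas}, in case (a) for the first claim and in case (b) for the
second. It gives $s(\tilde\bw)\le(1+\vartheta)\sigma_c$, with
$\vartheta=2y/\gamma$ in case (a) and $\vartheta=2cy\le3\zeta$ in case (b).
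Since $\hat s(\hat\bw)\le\hat s(\tilde\bw)$, \eqref{eq:err} and \eqref{eq:unif}
yield
\begin{equation}\label{eq:crude}
W(\hat\delta_{\bar c})\le F\{1-2C_1\zeta,\ (1+\vartheta)\sigma_c+2C_1\zeta\}.
\end{equation}
The right side is at most $F(1,\sigma_c)+\vartheta+C\zeta$.

\textbf{Part (iii).} We may assume that $\gamma>0$ and that the sample problem
is feasible. As in part (i), $W(\hat\delta_c)\ge F\{1,s(\hat\bw_c)\}-C\zeta$. It
is therefore enough to prove $\sigma_c\le s(\hat\bw_c)+\theta c$ with
$\theta=C_1\zeta/(c\gamma)$. For $\theta>1$ this follows from $\sigma_c\le c$.
For $\theta\le1$, let $\bw'=(1-\theta)\hat\bw_c+\theta c\be$. Then
$\|\bw'\|_1\le c$ and $m(\bw')\ge1-C_1\zeta+\theta c\gamma=1$. So
$\bw'/m(\bw')$ is feasible in \eqref{eq:oracle}, and
$\sigma_c\le s(\bw')\le s(\hat\bw_c)+\theta c$. \qed

\subsection{Proof of Proposition \ref{prop:slack}}

If $\nu_1>1>\nu_2>0$, the set $\{\bw:\nu_1w_1+\nu_2w_2=1,\ \|\bw\|_1\le1\}$ is a
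segment. Its endpoint with the largest $w_2$ is $(1-t,t)^T$, where
$t=(\nu_1-1)/(\nu_1-\nu_2)$. For $\bmu_d$ we get $t=1/4$. With probability
tending to one the description also applies to $\hat\bmu_d=\bmu_d+\bxi$, and the
corresponding value $\hat t$ satisfies
\[
\gamma\sqrt n\,(\hat t-1/4)
=\frac{\gamma\sqrt n\,(3\xi_1+\xi_2)}{4(4\gamma+\xi_1-\xi_2)}
\ \longrightarrow\ \mathcal N(0,10/256)
\]
in distribution. Without the $L_1$ constraint, the population and sample
minimizers both tend to $(1/2,1/2)^T$. By strict convexity,
$\bw_c=(3/4,1/4)^T$ for large $n$, and $\hat\bw_c=(1-\hat t,\hat t)^T$ with
probability tending to one. Let $f(t)=\tP[\{(1-t)^2+t^2\}^{-1/2}]$. By
\eqref{eq:err},
$W(\hat\delta_c)-W(\delta_c)=f(\hat t)-f(1/4)+O_p(n^{-1/2})$. As $f'(1/4)\ne0$
and $\gamma\to0$, the delta method gives the result. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Separate bounds on the mean and variance errors would confine $(m,s)$ to a
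square. The exact constant requires the disc of Section~\ref{sec:picture}, which
the next lemma provides. Fix a unit vector $\bu\in\R^p$, and let $r(\bw)$ be the
distance from $\bSigma^{1/2}\bw$ to the line $\R\bu$. This is a seminorm with
$r\le s$. Put
\[
D(\bw)=\bigl[\{\hat m(\bw)-m(\bw)\}^2+\{s(\bw)-\hat s(\bw)\}_+^2\bigr]^{1/2}.
\]

\begin{lem}\label{lem:disc}
Let $c>0$ and $x\ge1$, let $1\le k\le p$ be an integer, and put
$\lambda_k^2=2\{\log(3ep/k)+x\}/d$. With probability at least $1-8e^{-x}$,
\[
D(\bw)\le\lambda_k\{c^2-s(\bw)^2+k\,r(\bw)^2\}^{1/2}+4c\sqrt{x/d}
\quad\text{for all }\|\bw\|_1\le c .
\]
\end{lem}

\begin{proof}
Let $\mathcal T=\{\bSigma^{1/2}\bw:\|\bw\|_1\le c\}$. Both $s=s(\bw)$ and
$r=r(\bw)$ are continuous functions of $\bv=\bSigma^{1/2}\bw$, and so is
\[
R(\bv)=\sqrt d\,\lambda_k(c^2-s^2+kr^2)^{1/2}+c\sqrt{2x}.
\]
Take $\bg_2$ independent of $\bg_1$, and let $\bGamma$ be the $2\times p$ matrix
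with rows $\bg_1^T$ and $\bg_2^T$. We first show that, with probability at least
$1-2e^{-x}$,
\begin{equation}\label{eq:Gamma}
\|\bGamma\bv\|\le R(\bv)\quad\text{for all }\bv\in\mathcal T .
\end{equation}

Write the $j$th column of $\bSigma^{1/2}$ as $\rho_j\bu+\tau_j\bh_j$, where
$\bh_j$ is a unit vector orthogonal to $\bu$, $\tau_j\ge0$ and
$\rho_j^2+\tau_j^2\le1$. There are at most $\binom{2p+k-1}{k}\le(3ep/k)^k$
averages of $k$ vectors taken with repetition from $\{\pm\bh_j\}$. Since
$\PP(\chi_2^2>2t)=e^{-t}$, with probability at least $1-2e^{-x}$ we have
$\|\bGamma\bu\|\le\sqrt{2x}$ and
$\|\bGamma\mathbf a\|^2\le kd\lambda_k^2\|\mathbf a\|^2$ for every such average
$\mathbf a$. Work on this event.

For $\|\bw\|_1\le c$, write $\bv=t\bu+\bh$ with $t=\sum_jw_j\rho_j$ and
$\bh=\sum_jw_j\tau_j\bh_j$. Then $\|\bh\|=r$ and $s^2=t^2+r^2$. Let
$B=\sum_j|w_j|\tau_j$. The triangle inequality in $\R^2$ gives
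$t^2+B^2\le c^2$, that is, $B^2-r^2\le c^2-s^2$. If $B>0$, let $\bar\bxi$ be the
average of $k$ independent vectors, each equal to $B\,{\rm sign}(w_j)\bh_j$ with
probability $|w_j|\tau_j/B$. Then $\E\bar\bxi=\bh$ and
$\E\|\bar\bxi\|^2=r^2+(B^2-r^2)/k$. Jensen's inequality, with $\bGamma$ held
fixed, gives
\[
\|\bGamma\bh\|^2\le\E\|\bGamma\bar\bxi\|^2\le d\lambda_k^2(kr^2+c^2-s^2).
\]
The resulting bound is trivial if $B=0$. Since $|t|\le c$, \eqref{eq:Gamma}
follows.

Now apply (F2), conditionally on $\bg_1$, with
\[
\psi(\bv)=\{R(\bv)^2-(\bg_1^T\bv)^2\}_+^{1/2}-(\sqrt d-1-\sqrt{2x})\|\bv\| .
\]
The minimum on the right of (F2) is non-negative whenever \eqref{eq:Gamma} holds
and $\|\bg\|\ge\sqrt d-1-\sqrt{2x}$. These two events hold together with
probability at least $1-3e^{-x}$. Integrating over $\bg_1$ and using
\eqref{eq:rep}, we find that, with probability at least $1-6e^{-x}$,
\[
\sqrt d\,\{s(\bw)-\hat s(\bw)\}\le\{R(\bv)^2-(\bg_1^T\bv)^2\}_+^{1/2}
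+(1+\sqrt{2x})c\quad\text{for all }\|\bw\|_1\le c .
\]
By \eqref{eq:Gamma}, we also have
$\sqrt d\,|\hat m(\bw)-m(\bw)|\le|\bg_1^T\bv|\le R(\bv)$ for all such $\bw$,
with probability at least $1-2e^{-x}$. On both events,
$\sqrt d\,D(\bw)\le R(\bv)+(1+\sqrt{2x})c$. Finally,
$1+2\sqrt{2x}\le4\sqrt x$.
\end{proof}

In the rest of the appendix, put
\[
\lambda=\sqrt{2L/n},\qquad k_0=c\sqrt n/\sigma=pe^{-L}.
\]
Implied constants may depend on $A$ and $\eps$, and in this subsection on
$\limsup\kappa$. All $o(\cdot)$ terms are uniform over the parameter class and
over the events considered. Condition~\ref{cond} gives
\begin{equation}\label{eq:basic}
\lambda\to0,\qquad\kappa\asymp c\lambda,\qquad c/\sqrt n=o(\kappa),\qquad
\sqrt n\le k_0\le n .
\end{equation}

We prove the two assertions together, with $\bar c=c$ for the first and
$\bar c=c^+$ for the second. As $\kappa<1$ eventually, we have
$c/\sqrt n=O(L^{-1/2})$ and $\bar c/c\to1$. Take $x=L^{1/4}$ and
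$y=\sqrt{2x/n}$, so that $cy=o(\kappa)$. Choose $\bu$ so that $r(\bw_c)=0$. Each
event used below has probability $1-O(e^{-x})$.

\textbf{Step 1 (a comparison point).}
On $\Theta_A(c,\sigma)$ we have $\gamma\ge1/(Ac)$, so case (a) of
Lemma~\ref{lem:feas} applies for large $n$. For $\bar c=c^+$, case (b) applies
for large $n$, because
\begin{equation}\label{eq:cplus}
c^+(1-cy)\ge c\quad\text{whenever } c^2\le n\text{ and }x\le\sqrt n/(8c).
\end{equation}
In either case $\alpha\le1+2Ay$ and $\beta\le2A^2cy$. By Gaussian concentration,
$\hat s\le(1+\sqrt{2x/d})\,s$ at the two fixed vectors $\bw_c$ and $\be$. Hence
there is a non-random $\tilde\sigma\ge\sigma$ such that
\begin{equation}\label{eq:comp}
\hat s(\tilde\bw)\le\tilde\sigma=\sigma+o(\kappa),\qquad
r(\tilde\bw)\le\beta=o(\kappa).
\end{equation}

\textbf{Step 2 (localization).}
Take $k=\lceil k_0/L^2\rceil$. Then $\log(p/k)\le L+2\log L$, so
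$\lambda_k\le\{1+o(1)\}\lambda$. Also
$k\lambda^2\le\lambda^2+2c/(\sigma L\sqrt n)$. Since $c/\sqrt n\le\sigma\le c$,
this implies
\begin{equation}\label{eq:k}
k\lambda_k^2=o(1),\qquad k\lambda_k^2\,\tilde\sigma=o(\kappa).
\end{equation}
Lemma~\ref{lem:disc} with radius $\bar c$ gives
\begin{equation}\label{eq:D}
D(\bw)\le\lambda_k\{\bar c^2-s(\bw)^2\}^{1/2}+\sqrt k\,\lambda_k\,r(\bw)
+o(\kappa)\quad\text{for all }\|\bw\|_1\le\bar c .
\end{equation}
Let $\hat\bw=\hat\bw_{\bar c}$ and $\Delta=\tilde\sigma-\hat s(\hat\bw)\ge0$.
The vector $\hat\bw$ minimizes $\hat s^2$ over a convex set containing
$\tilde\bw$. Hence $\hat\bw^T\hat\bSigma(\tilde\bw-\hat\bw)\ge0$, and
\[
\hat s(\hat\bw-\tilde\bw)^2\le\hat s(\tilde\bw)^2-\hat s(\hat\bw)^2
\le2\tilde\sigma\Delta .
\]
For $\bw=(\hat\bw-\tilde\bw)/2$, \eqref{eq:k} and \eqref{eq:D} give
\[
r(\bw)\le s(\bw)\le\hat s(\bw)+D(\bw)
\le\sqrt{\tilde\sigma\Delta}+O(\kappa)+o(1)\,r(\bw).
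\]
Thus $r(\hat\bw)\le2r(\bw)+r(\tilde\bw)=O(\sqrt{\tilde\sigma\Delta}+\kappa)$. By
\eqref{eq:k}, $\sqrt k\,\lambda_k\,r(\hat\bw)=o(\kappa+\Delta)$. From now on,
$m$, $s$, $\hat s$, $\iota$ and $D$ denote values at $\hat\bw$. We have shown
that
\begin{equation}\label{eq:D2}
D\le\lambda_k(\bar c^2-s^2)^{1/2}+o(\kappa+\Delta).
\end{equation}

\textbf{Step 3 (the tangent ray).}
Let $z=z(\sigma,(1+\eps/2)\kappa)$, which is bounded away from zero by
\eqref{eq:H}. We claim that $m>zs$ for large $n$. Suppose instead that
$m\le zs$. Since $\sigma z\le1$ and $\hat m(\hat\bw)=1$, we get
$s\ge\sigma m\ge\sigma(1-D)$. So
$\sigma^2-s^2\le2\sigma(\sigma-s)\le2\sigma^2D$, and
\[
(\bar c^2-s^2)^{1/2}\le(\bar c^2-\sigma^2)^{1/2}
+\sigma^2D\,(\bar c^2-\sigma^2)^{-1/2}
=\{1+o(1)\}(c^2-\sigma^2)^{1/2}+O(D).
\]
As $\lambda_k\to0$, \eqref{eq:D2} becomes $D\le\kappa+o(\kappa+\Delta)$. On the
other hand, the Cauchy--Schwarz inequality gives
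\[
m-zs=1-z\hat s-(1-m)-z(s-\hat s)
\ge1-z\sigma-z(\tilde\sigma-\sigma)+z\Delta-\sqrt{1+z^2}\,D .
\]
By \eqref{eq:tangent} and \eqref{eq:comp},
\[
\frac{m-zs}{\sqrt{1+z^2}}\ge\frac{\eps\kappa}2+\frac{z\Delta}{\sqrt{1+z^2}}
-o(\kappa+\Delta)>0
\]
for large $n$. This contradiction proves the claim.

\textbf{Step 4 (the intercept).}
Given $(\hat\bmu_d,\hat\bSigma)$, the variable $\iota$ is
$\mathcal N(0,s^2/n)$. So $|\iota|\le sy$ with probability at least
$1-2e^{-x}$. By Step~3 and \eqref{eq:err}, $W(\hat\delta_{\bar c})\le\tP(z-y)$;
if $s=0$, the error is zero. Since $c\ge1/A$, we have $y=o(\kappa)$. By
\eqref{eq:dz}, $z-y\ge z(\sigma,(1+\eps)\kappa)$ for large $n$, and the theorem
follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We take $\eps\in(0,1/2)$ and prove the assertion with $2\eps$ in place of
$\eps$. Put $\bar\kappa=\kappa\wedge1$ and
\[
z=z(\sigma,(1-\eps)\bar\kappa),\qquad
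z+\eta=z(\sigma,(1-2\eps)\bar\kappa),\qquad N=z\eta .
\]
By \eqref{eq:H}, $z\asymp1/(\sigma+\bar\kappa)$ and
$1/z=\sigma+O(\bar\kappa)=\sigma+o(c)$. By \eqref{eq:dz},
$N\gtrsim\bar\kappa z^3$. Also
$\bar\kappa z\asymp\min(1,\bar\kappa/\sigma)\gtrsim k_0/n$, by \eqref{eq:basic}
and $\sigma\le A$. Together with $c\ge1/A$, these facts give
\begin{equation}\label{eq:zfacts}
z\gtrsim1,\qquad\lambda z\lesssim1,\qquad k_0\lambda^2z^2\lesssim LN .
\end{equation}

\textbf{Step 1 (the models).}
Define $\Xi$ and $V$ by \eqref{eq:XiV} with this $z$, and let
$\sigma'=\sigma-c/\sqrt n\ge0$. Then
\[
Y+\sigma'U=t\,\Xi+\kappa'V,\qquad t=\frac{z+\sigma'}{1+z^2},\qquad
\kappa'=\frac{1-\sigma'z}{\sqrt{1+z^2}} .
\]
By \eqref{eq:tangent}, $0<\kappa'\le(1-\eps)\kappa+c/\sqrt n$. Comparing the
coefficients of $U$ gives $\sigma'\le t\le\sigma'+\kappa'$. Put $\rho=t/c$,
$\nu=\sqrt{1-\rho^2}$ and $b=\kappa'/(c\nu)$. Then
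\begin{equation}\label{eq:b}
\rho=\sigma/c+o(1),\qquad b\le\{1-\eps+o(1)\}\lambda .
\end{equation}
Let $Z_1,\dots,Z_p$ be independent standard normal variables, independent of
$(Y,U)$. For $\bom\in\{0,1\}^{p-1}$, define the features by
\[
X_j=\rho\,\Xi+\nu T_j,\quad T_j=\omega_jbV+Z_j\quad(j<p),\qquad
X_p=\sqrt{1-A^{-2}}\;\Xi+A^{-1}Z_p .
\]
If $\omega_j=1$, then $X_j=(Y+\sigma'U)/c+\nu Z_j$. As $0\le\sigma'/c\le\rho$,
this is a Gaussian model with $\bmu_a=\mathbf 0$ that satisfies
\eqref{eq:scale}. Its covariance matrix is a rank one matrix plus a diagonal
matrix with entries $\nu^2$ and $A^{-2}$. For large $n$,
\[
\nu^2\ge1-(1-1/A)^2-o(1)\ge A^{-2},\qquad
c\|\bmu_d\|_\infty\ge cz\sqrt{1-A^{-2}}
\ge\frac{\sqrt{1-A^{-2}}}{1-1/A+o(1)}\ge1+\frac1A .
\]
Write $|\bom|=\sum_j\omega_j$. If $|\bom|\ge k_0$, the vector
$\bw=(c\,\bom^T/|\bom|,0)^T$ has $\|\bw\|_1=c$, $m(\bw)=1$ and
\[
s(\bw)^2\le\sigma'^2+c^2/k_0\le\sigma\sigma'+\sigma c/\sqrt n=\sigma^2 .
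\]
So every model with $|\bom|\ge k_0$ belongs to the smaller class in the theorem.
Denote the misclassification rate in model $\bom$ by $W_{\bom}$.

\textbf{Step 2 (the posterior).}
Let the $\omega_j$ be independent Bernoulli variables with mean
$q=2k_0/(p-1)\asymp e^{-L}$. Chernoff's bound gives
\begin{equation}\label{eq:chern}
\PP(k_0\le|\bom|\le3k_0)\ge1-2e^{-k_0/6}.
\end{equation}
We reveal $\Xi$ for every training and test observation, which can only help the
classifier. An observation is then equivalent to $(\Xi,\bT,Z_p)$, with
$\bT=(T_1,\dots,T_{p-1})^T$, and $Z_p$ serves only as randomization. The
labelled training data determine the vector $\bV=(V_1,\dots,V_n)^T$, which is
independent of $\bom$. Let $a=b\|\bV\|$. Under the posterior distribution $\Pi$,
the $\omega_j$ are independent with means
\[
\pi_j=\frac{q\ell_j}{1-q+q\ell_j},\qquad
\ell_j=\exp\Bigl(b\sum_{i=1}^nV_iT_{ij}-a^2/2\Bigr).
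\]
We have $\E\|\bV\|^2=n$, and $\|\bV\|$ is a $1$-Lipschitz function of
$(U_1,\dots,U_n)$. So $\|\bV\|\le(1+\eps)\sqrt n$ outside an event of
probability at most $e^{-\eps^2n/2}$. In that case \eqref{eq:b} gives
$a^2/2\le(1-\eps^2)L$ for large $n$. Given $\bV$ and $\omega_j=1$, the variable
$\log\ell_j$ is $\mathcal N(a^2/2,a^2)$. Since
$\pi_j\le\min(1,2q\ell_j)\le(2q\ell_j)^{\eps^2}$, it follows that
\[
\E(\pi_j\mid\bV,\omega_j=1)\le(2q)^{\eps^2}\exp\{\eps^2(1+\eps^2)a^2/2\}
\lesssim e^{-\eps^6L}.
\]
Now $\E\pi_j^2=\E(\omega_j\pi_j)=q\,\E(\pi_j\mid\omega_j=1)$, and $L=o(n)$.
Hence $S=\sum_j\pi_j^2$ satisfies $\E S\lesssim k_0e^{-\eps^6L}$. Put
$J=Sb^2z^2$. By \eqref{eq:zfacts},
\begin{equation}\label{eq:J}
\E J\lesssim NLe^{-\eps^6L}=o(NL^{-3}).
\end{equation}

\textbf{Step 3 (the error on a test point).}
The next lemma shows that no rule can improve much on $\Xi$ alone, even if it is
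told that $\bom$ lies in a given set of moderate posterior probability.

\begin{lem}\label{lem:mix}
There is a constant $C$ such that the following holds for large $n$. Fix the
training data, a possibly randomized classifier $\delta$ based on $(\Xi,\bT)$,
and a set $\mathcal E$ with $\Pi(\mathcal E)\ge\alpha>0$. Let $\overline W$ be
the mean of $W_{\bom}(\delta)$ under $\Pi(\cdot\mid\mathcal E)$. Then
\begin{equation}\label{eq:mixa}
\overline W\ge\tP(z)\,(1-C\alpha^{-2}J).
\end{equation}
If $|\bom|\le3k_0$ on $\mathcal E$, then also
\begin{equation}\label{eq:mixb}
\overline W\ge\tfrac1{16}\tP(z)
\exp\Bigl[-C\sqrt{LN\{1+J+\log(1/\alpha)\}}\Bigr].
\end{equation}
\end{lem}

\begin{proof}
Given $Y=\pm1$ and $\Xi=u$, the variable $V$ equals
$v_\pm(u)=\pm\sqrt{1+z^2}-zu/\sqrt{1+z^2}$. Let $\PP_0$ and $\E_0$ refer to a
standard normal $\bT$. Given $V=v$, the mixture density of $\bT$ with respect to
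$\PP_0$ is
\[
\Lambda_v(\bT)=\sum_{\bom}\Pi(\bom\mid\mathcal E)
\exp(bv\,\bom^T\bT-b^2v^2|\bom|/2).
\]
Write $\Lambda_\pm=\Lambda_{v_\pm(u)}$. The Bayes error of the mixture bounds
$\overline W$ from below:
\begin{equation}\label{eq:bayes}
\overline W\ge\frac12\int_{\R}\E_0\min\{\phi(u-z)\Lambda_+,\ \phi(u+z)\Lambda_-\}\,du .
\end{equation}

The function $v\mapsto\Lambda_v$ is entire, and $\E_0\Lambda_v=1$ for every
complex $v$. A Gaussian integral shows that $\E_0|\Lambda_v-1|^2$ is the mean of
$\exp(b^2|v|^2\bom^T\bom')-1$ over independent draws $\bom,\bom'$ from
$\Pi(\cdot\mid\mathcal E)$. This integrand is non-negative, so removing the
conditioning costs at most a factor $\alpha^{-2}$. Since $\Pi$ is a product
measure,
\begin{equation}\label{eq:chi}
\E_0|\Lambda_v-1|^2\le\alpha^{-2}\bigl[\exp\{S(e^{b^2|v|^2}-1)\}-1\bigr].
\end{equation}
Let $v_0=1+\sqrt{1+z^2}\asymp z$. Then $|v_\pm(u)|\le v_0$ for $|u|\le1$. As
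$bz\lesssim1$, we have $S(e^{b^2|v|^2}-1)\le CJ$ for $|v|\le2v_0$.

To prove \eqref{eq:mixa}, we may assume $J\le1$. We treat $u>0$; the case $u<0$
is the same with the two classes exchanged. The integrand in \eqref{eq:bayes}
equals $\phi(u+z)\{1-f(u)\}$, where
$f(u)=\E_0(\Lambda_--e^{2uz}\Lambda_+)_+\le1$. It suffices to show that
\begin{equation}\label{eq:goal}
\int_0^\infty\phi(u+z)f(u)\,du\lesssim\alpha^{-2}J\,\phi(z)/z ,
\end{equation}
because $\phi(z)/z\asymp\tP(z)$ for $z\gtrsim1$. For any
$M\ge\max_\pm|\Lambda_\pm-1|$,
\begin{equation}\label{eq:tanh}
(\Lambda_--e^{2uz}\Lambda_+)_+\le2M\,\mathbb I\{\tanh(uz)\le M\}.
\end{equation}
Indeed, the left side is at most $(\Lambda_--\Lambda_+)_+\le2M$, and it vanishes
unless $1+M>e^{2uz}(1-M)$.

For $0<u\le1$, take $M=\sup_{|v|\le v_0}|\Lambda_v-1|$, which does not depend on
$u$. By Cauchy's integral formula, $M$ is at most twice the average of
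$|\Lambda_v-1|$ over the circle $|v|=2v_0$. So \eqref{eq:chi} gives
$\E_0M^2\lesssim\alpha^{-2}J$. Moreover,
\[
\int_0^\infty\phi(u+z)\,\mathbb I\{\tanh(uz)\le M\}\,du\le2M\phi(z)/z .
\]
For $M\le1/2$ this holds because the indicator forces $u\le2M/z$. For $M>1/2$ it
follows from $\tP(z)\le\phi(z)/z$. The interval $(0,1]$ therefore contributes at
most $4\E_0M^2\,\phi(z)/z$ to \eqref{eq:goal}.

For $u>1$, we have $\tanh(uz)\gtrsim1$. With $M=\max_\pm|\Lambda_\pm-1|$,
\eqref{eq:tanh} gives $f(u)\lesssim\min(1,\E_0M^2)$. Use \eqref{eq:chi}, the
bound $|v_\pm(u)|\le v_0+u$, and the inequality $\min(1,e^h-1)\le2h$ for
$h\ge0$. Once $b^2\le1/8$, they give
\[
f(u)\lesssim\alpha^{-2}S\{e^{b^2(v_0+u)^2}-1\}\lesssim\alpha^{-2}J\,u^2e^{u^2/4}.
\]
Since $\phi(u+z)=\phi(z)e^{-uz-u^2/2}$, this completes the proof of
\eqref{eq:goal} and of \eqref{eq:mixa}.

We turn to \eqref{eq:mixb}. For real $|v|\le v_0$, \eqref{eq:chi} gives
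$\E_0\Lambda_v^2\le\alpha^{-2}e^{CJ}$. By the Paley--Zygmund inequality,
$\PP_0(\Lambda_v\ge1/2)\ge\pi_0$, where $\pi_0=\alpha^2e^{-CJ}/4$. The gradient
of $\log\Lambda_v$ in $\bT$ is a convex combination of the vectors $bv\bom$ with
$\bom\in\mathcal E$. Its norm is thus at most $Q=bv_0\sqrt{3k_0}$, and
$Q\lesssim\sqrt{LN}$ by \eqref{eq:zfacts}. Let $r=1+\sqrt{2\log(1/\pi_0)}$. As
$\Phi^{-1}(\pi_0)\ge-\sqrt{2\log(1/\pi_0)}$, (F3) gives
\[
\PP_0(\Lambda_v\ge e^{-Qr}/2)\ge\Phi(1)>3/4 .
\]
Hence $\E_0\min(\Lambda_+,\Lambda_-)\ge e^{-Qr}/4$ for $0\le u\le1$. Restrict
\eqref{eq:bayes} to this interval and use
$\int_0^1\phi(u+z)\,du\ge\tP(z)/2$. The result is
$\overline W\ge\tP(z)e^{-Qr}/16$, which implies \eqref{eq:mixb}.
\end{proof}

\textbf{Step 4 (conclusion).}
Fix $\alpha\in(0,1)$ and a procedure $\hat\delta$. Given the training data, let
\[
\mathcal E=\{\bom:\ |\bom|\le3k_0,\ W_{\bom}(\hat\delta)\le\tP(z+\eta)\}.
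\]
By \eqref{eq:J}, $J\le NL^{-3}$ with probability tending to one. We claim that
$\Pi(\mathcal E)<\alpha$ on this event, for all $n$ beyond a threshold that does
not depend on $\hat\delta$. Otherwise Lemma~\ref{lem:mix} applies, with
$\overline W\le\tP(z+\eta)\le e^{-N}\tP(z)$. If $N\le L^2$, then \eqref{eq:mixa}
gives
\[
N/(1+L^2)\le1-e^{-N}\le C\alpha^{-2}NL^{-3}.
\]
If $N>L^2$, then \eqref{eq:mixb} gives
\[
N\le\log16+C\sqrt{LN\{1+NL^{-3}+\log(1/\alpha)\}}=o(N).
\]
Both are impossible for large $n$, which proves the claim.

Under the joint law of $\bom$ and the data, we thus have
$\PP(\bom\in\mathcal E)\le\alpha+o(1)$. Since $\alpha$ is arbitrary,
\eqref{eq:chern} shows that
\[
\PP\{|\bom|\ge k_0,\ W_{\bom}(\hat\delta)>\tP(z+\eta)\}\to1
\]
uniformly in $\hat\delta$. This probability is at most the largest value of
$\PP\{W_{\bom}(\hat\delta)>\tP(z+\eta)\mid\bom\}$ over $|\bom|\ge k_0$. As
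$\tP(z+\eta)=H(\sigma,(1-2\eps)\bar\kappa)$, Step~1 completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:regret}}

Let $r_n=c\sqrt{L_0/n}$. The assumptions imply $L_0\to\infty$,
$L_0\asymp\log p$ and $r_n\to0$. Suppose that
$\sigma\to\sigma_\infty\in(0,\infty)$. Then Condition~\ref{cond} holds
eventually, after $A$ is enlarged if necessary, and $\kappa\sim\sqrt2\,r_n$. By
\eqref{eq:dz}, for fixed $\theta>0$,
\begin{equation}\label{eq:psi}
\frac{H(\sigma,\theta\kappa)-H(\sigma,0)}{r_n}\to
\theta\,\{t(1+t)e^{-t}/\pi\}^{1/2},\qquad t=\sigma_\infty^{-2}.
\end{equation}
The function $t(1+t)e^{-t}$ is largest where $t^2=t+1$, that is, at $t=t_*$. The
limit in \eqref{eq:psi} then equals $\theta K$.

\textbf{Step 1 (lower bound).}
Use the prior of Section~\ref{app:lower} with $\sigma=t_*^{-1/2}<1$, for which
$A$ need not be enlarged. Here $N\asymp r_n$. Apply \eqref{eq:mixa} with
$\mathcal E=\{0,1\}^{p-1}$ and $\alpha=1$, and average over the data. By
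\eqref{eq:J}, every procedure satisfies
\[
\E W_{\bom}(\hat\delta)\ge H(\sigma,(1-\eps)\kappa)-o(r_n).
\]
By \eqref{eq:chern} and $k_0\ge\sqrt n$, conditioning on $|\bom|\ge k_0$ changes
the left side by $o(r_n)$. All models with $|\bom|\ge k_0$ lie in
$\Theta_A(c,\infty)$ and have $W_{\bom}(\delta_c)\le H(\sigma,0)$. By
\eqref{eq:psi}, the minimax regret is at least $\{(1-\eps)K-o(1)\}r_n$. Now let
$\eps\to0$.

\textbf{Step 2 (upper bound).}
Let $\bar c=c^+$ for the first class and $\bar c=c$ for the second. Take any
sequence of models in the class, and put
$\mathcal R_n=\{W(\hat\delta_{\bar c})-W(\delta_c)\}_+/r_n$.
Theorem~\ref{thm:approx}(ii), together with \eqref{eq:cplus} or
$\gamma\ge1/(Ac)$, gives
\[
\PP(\mathcal R_n>C\sqrt x)\le Ce^{-x}\quad\text{for }1\le x\le\sqrt n/(8c).
\]
Also $\mathcal R_n\le1/r_n$ and $e^{-\sqrt n/(8c)}=o(r_n^2)$. So
$\E\mathcal R_n^2$ is bounded, and it is enough to show that
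$\mathcal R_n\le K+o_p(1)$. Passing to a subsequence, assume that
$\sigma_c\to\sigma_\infty\in[0,\infty]$.

If $0<\sigma_\infty<\infty$, apply Theorem~\ref{thm:upper} with
$\sigma=\sigma_c$ and an arbitrary $\eps>0$, and then \eqref{eq:psi}. Enlarging
$A$ is harmless here, because $\Theta_A$ increases with $A$.

If $\sigma_\infty$ is $0$ or $\infty$, use \eqref{eq:crude} with
$x=\min\{\log p,\sqrt n/(8c)\}\to\infty$. Both $\zeta$ and $\vartheta$ are then
$O(r_n)$. With probability tending to one,
$W(\hat\delta_{\bar c})\le\tP(1/\tau_n)$ for
$\tau_n=\sigma_c+C(1+\sigma_c)r_n$. The mean value theorem gives
\[
\mathcal R_n\le C\sup_{\sigma_c<\tau<\tau_n}(1+\tau)\tau^{-2}\phi(1/\tau).
\]
The function on the right vanishes as $\tau\to0$ and as $\tau\to\infty$. Hence
$\mathcal R_n=o_p(1)$. \qed

\end{document}
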